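# AdamOP: Kronecker Preconditioning in Polylogarithmic Memory via Ordered Moment Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling Adam's second moment over adjacent weights saves memory, and is usually viewed as a small sacrifice in preconditioning. We prove that pooled moments can reach the quality of a *dense* preconditioner. AdamOP (Adam with Ordered Pools) stores $O(\delta^{-2}\log^2 n)$ second-moment scalars for an $n\times n$ matrix and rescales its momentum entrywise. Consider any network with rotation-symmetric hidden spaces, trained at a small learning rate toward a manifold of minimizers on which the Fisher identity holds. From almost every initialization in the basin, gradient noise rotates the network until the diagonal preconditioner of AdamOP is nearly optimal. In the AdaGrad criterion, it comes within a factor $e^{8\delta}$ of the best Kronecker-factored preconditioner with one dense factor per space. No factorization or spectral condition is imposed on the gradient covariance. One scalar per matrix already gives a logarithmic factor, and logarithmically many pools are necessary for a constant factor. The first moment behaves in the opposite way. With $d$ parameters, no differentiable time-invariant optimizer with $d-1$ first-moment entries is more than 24 times faster than gradient descent on worst-case quadratics.

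## 1 Introduction

Adam (Kingma & Ba, 2015) keeps two numbers for every weight, and this state is a major cost in training large models. Dense methods such as Shampoo (Gupta et al., 2018) also account for correlations between coordinates, and pay for this with stored matrices and matrix roots.

Ji et al. (2026) recently proposed AdamPM, which shares one second-moment estimate among $s$ adjacent weights. They report that small pools cost nothing, that the pooled update approaches Adam's as models grow, and that pooling the first moment is harmful even in pairs. Their stationarity bound does not depend on $s$, so it cannot say what pooling loses.

These findings are puzzling. Hidden coordinates are exchangeable at initialization, so adjacent weights have no special reason to share a statistic. We therefore ask:

*How far can each moment be pooled, and how good can the resulting preconditioner be?*

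Our answer uses the fact that a network can rotate some of its hidden spaces without changing its function. A suitable pooling rule makes it rotate until the pools fit. The contributions are as follows.

- **The second moment can be reduced to polylogarithmic size.** AdamOP converges to within $e^{8\delta}$ of the global optimum over dense Kronecker factors, simultaneously for all symmetric spaces (Theorem 3.1). With one scalar per matrix the factor is logarithmic (Corollary 3.2). For one-sided preconditioners, both results have the optimal dependence on width (Proposition 4.1).
- **The first moment cannot lose a single entry.** For differentiable time-invariant optimizers and condition number $\kappa$, the optimal number of steps per digit is $\Theta(\kappa)$ with $d-1$ entries and $\Theta(\sqrt\kappa)$ with $d$ entries (Theorem 4.3). Additional second-moment state does not help.

## 2 Related Work

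**Compressed and structured preconditioners.** Adafactor (Shazeer & Stern, 2018), Adam-mini (Zhang et al., 2025) and AdamPM compress a diagonal statistic. Sketchy (Feinberg et al., 2023) compresses a dense one by storing its leading eigenvectors. The criterion we use to compare preconditioners is due to Duchi et al. (2011), with structured versions in Li (2018) and Xie et al. (2025). AdamOP competes with dense factors while storing no eigenvectors.

**Motion along minimizers.** Following Katzenberger (1991), Li et al. (2022) described the slow drift of SGD along a manifold of minimizers. Li et al. (2025) and Zhang et al. (2026) extended this to adaptive methods, including blockwise ones. They showed that Adam with label noise decreases $\operatorname{tr}(\operatorname{Diag}(H)^{1/2})$. These are the closest works, and Lemma A.2 is a version of their reduction. Our contribution is a pooling rule for which every stable endpoint of the drift has a nearly optimal preconditioner.

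**Symmetry and sorting.** Transformers have rotational symmetries (Ashkboos et al., 2024), which Adam does not respect (Singh, 2026). Sareen et al. (2026) argue that such symmetries can help diagonal preconditioners. Brockett (1991) showed that a graded trace sorts eigenvalues, and Bao et al. (2020) obtained ordered components from graded weight decay. We use Brockett's computation and the geometric partition of Birgé (1987). We add an inequality that turns sorting in each space into joint optimality. It is in the spirit of entropy arguments for operator scaling (Garg et al., 2016).

**Memory of accelerated methods.** One extra vector suffices for acceleration (Polyak, 1964). Sarlette (2014), Arjevani et al. (2016) and Vernimmen et al. (2026) measure memory in whole vectors. Our lower bound counts individual entries and allows arbitrary mixing of coordinates. Its conformal map comes from scalar gain-margin theory (Tannenbaum, 1980; Ugrinovskii et al., 2023).

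## 3 Methodology

Section 3.1 puts Adam and dense methods on a common scale, and Section 3.2 describes the freedom that pooling can exploit. Section 3.3 defines AdamOP, and Section 3.4 states its guarantee.

### 3.1 Adam and Dense Preconditioners

Let $g=\nabla\ell(\theta;\xi)$ be a stochastic gradient. Put $\Sigma(\theta)=\mathbb E[gg^\top]$ and $\widetilde\Sigma=\Sigma+\epsilon^2I$, where $\epsilon>0$. For $P\succ0$, define

$$
J(P;\theta)=\tfrac12\operatorname{tr}\big(P\widetilde\Sigma(\theta)\big)+\tfrac12\operatorname{tr}P^{-1}. \tag{1}
$$

These are the noise term and the distance term in the usual bound for preconditioned SGD, with the initial error averaged over directions.

Minimizing $J$ over diagonal matrices gives Adam's preconditioner, with $\epsilon$ under the root. Requiring it to be constant on groups gives AdamPM. Minimizing over matrices $I\otimes A$ gives one-sided Shampoo, and minimizing without constraints gives the full-matrix preconditioner $\widetilde\Sigma^{-1/2}$.

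### 3.2 Rotational Freedom of Second Moment Statistics

Split the parameters into matrices $W$, called *blocks*. Each side of a block is either *free* or attached to a *symmetric space* $e$ of dimension $n_e$, in which case we write $e\sim W$. The two sides of a block are never attached to the same space. Symmetry means that applying one orthogonal matrix to all sides attached to $e$ leaves every sample loss unchanged.

Examples include the inner space of a factorized layer, the value space of an attention head, and a residual stream with gain-free RMSNorm.

Let $\mathcal P$ be the class of block-diagonal preconditioners with

$$
P_W=c_W\,A_{l(W)}\otimes A_{r(W)},\qquad\text{that is,}\qquad G\mapsto c_WA_{l(W)}GA_{r(W)}. \tag{2}
$$

Here $l(W)$ and $r(W)$ are the two sides of $W$, and $c_W>0$. Each symmetric space has an arbitrary dense factor $A_e\succ0$, and free sides have $A=I$. A matrix may be cut into several blocks along a free side to obtain separate row or column scales.

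The infimum of $J$ over $\mathcal P$ is unchanged by the rotations, whereas the diagonal optimum is very sensitive to them. Suppose a block has two symmetric sides and $\widetilde\Sigma=C\otimes C$, where $C$ has eigenvalues $u^{-2}$ for $1\le u\le n$. The dense optimum is $h_n^2$, where $h_n=\sum_{u\le n}1/u\le1+\log n$. In a basis where $C$ has constant diagonal, every diagonal preconditioner has $J\ge n$.

### 3.3 AdamOP Optimizer

AdamOP uses pools of geometrically growing size and forces their learning rates to increase with the index.

Fix $\delta\in(0,1/4]$. Cut each symmetric space, of dimension $n$, into consecutive pools of sizes

$$
s_j=\max\{1,\lfloor\delta(s_1+\dots+s_{j-1})\rfloor\},
$$

truncating the last pool. Every untruncated pool multiplies the running total by at least $1+\delta/2$, so there are $q\le2+3\delta^{-1}\log n$ pools. A free side forms a single pool. A *tile* $K$ of a block is a row pool times a column pool, and it carries one statistic $v_K$.

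Each symmetric space has multipliers $0=a_0<a_1<\dots<a_q$. Its factor $A_e$ is diagonal and equals $a_j$ on pool $j$. Define

$$
\Omega_e=\sum_{j=1}^q s_j\Big(\frac1{a_j}+\frac{\alpha}{a_j-a_{j-1}}\Big),\qquad \alpha=\frac{\delta^3}{q^2}.
$$

This is $\operatorname{tr}A_e^{-1}$ plus a small barrier. For a free side, $\Omega$ is its dimension. Writing $P_K$ for the value of (2) on tile $K$, let $P(v)$ be the preconditioner attaining

$$
N(v)=\min_{c,a}\ \frac12\sum_K|K|\,P_K\,(v_K+\epsilon^2)+\frac12\sum_W\frac{\Omega_{l(W)}\Omega_{r(W)}}{c_W}. \tag{3}
$$

The problem has one variable per pool and one per block, and is convex in their logarithms. Without symmetric sides it returns the AdamPM rule $(v_K+\epsilon^2)^{-1/2}$.

> **Algorithm 1: AdamOP**
>
> **Input:** $\theta_0$, learning rate $\eta$, decay rates $\beta_1,\beta_2$, optional penalty $\omega\ge0$.
>
> Set $m_0=0$ and $v_0=0$. For $t=1,2,\dots$:
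>
> 1. $g_t\leftarrow\nabla\ell(\theta_{t-1};\xi_t)+\eta\omega\theta_{t-1}$
> 2. $m_t\leftarrow\beta_1m_{t-1}+(1-\beta_1)g_t$
> 3. $v_{t,K}\leftarrow\beta_2v_{t-1,K}+(1-\beta_2)\operatorname{mean}_{i\in K}g_{t,i}^2$ for each tile $K$
> 4. $\theta_t\leftarrow\theta_{t-1}-\eta P(v_t)m_t$

A block stores $O(\delta^{-2}\log^2n)$ second moments if both sides are symmetric, and $O(\delta^{-1}\log n)$ if one side is. The algorithm never computes a rotation, an eigenvector, or a product of two different gradient entries.

### 3.4 Convergence Analysis

We assume that the objective $f$ is analytic and that its minimizers form a nondegenerate manifold $\Gamma$. On $\Gamma$, we assume that $\Sigma$ is proportional to the Hessian. This holds for well-specified likelihoods and for interpolating regression with label noise. We also require $\omega>0$ unless $\Gamma$ is compact. Appendix A.1 states these assumptions in full.

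Let $\mathcal U$ be the open set of points from which $\dot\theta=-P(0)\nabla f(\theta)$ converges to a point of $\Gamma$.

**Theorem 3.1 (Dense preconditioning from pooled moments).** *Fix $\beta_1\in[0,1)$, and let $\eta\to0$ with $\eta^2\ll1-\beta_2\ll\eta$. For Lebesgue-almost every $\theta_0\in\mathcal U$, there are $\theta_\infty\in\Gamma$ and a diagonal $P_\infty$ with the following properties. For every $\iota>0$, with $t=\lfloor\tau/\eta^2\rfloor$,*

$$
\lim_{\tau\to\infty}\limsup_{\eta\to0}\ \Pr\big(\|\theta_t-\theta_\infty\|+\|P(v_t)-P_\infty\|>\iota\big)=0.
$$

*Moreover,*

$$
J(P_\infty;\theta_\infty)\le e^{8\delta}\inf_{P\in\mathcal P}J(P;\theta_\infty). \tag{4}
$$

The factor in (4) does not depend on width, depth, $\epsilon$, or the spectrum of $\Sigma$. The covariance need not be a Kronecker product. The proof shows that each symmetric space sorts its own gradient statistics, so the optimizer creates the local similarity on which its pooling relies.

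There is also a *one-scalar rule*. Use singleton pools on symmetric sides, fix $A_e=\operatorname{diag}(1,2,\dots,n_e)$ and $\Omega_e=h_{n_e}$, and minimize (3) over $c$ only. Then $c_W$ depends on $v$ through one weighted sum, and only that sum has to be stored.

**Corollary 3.2 (One statistic per block).** *Let $n=\max_en_e$. For the one-scalar rule, Theorem 3.1 holds with $2h_n$ in place of $e^{8\delta}$. If no block has two symmetric sides, it holds with $\sqrt{2h_n}$.*

All proofs are in Appendix A.

## 4 Analysis of Pooling Strategies

**Number of pools.** Consider one-sided preconditioning, where $J(P)=\frac12\operatorname{tr}(PC)+\frac12\operatorname{tr}P^{-1}$ and the dense optimum is $\operatorname{tr}C^{1/2}$. The logarithms above cannot be removed, even in the most favorable basis.

**Proposition 4.1.** *Fix a partition of $\{1,\dots,n\}$ into $q$ pools, with $u$ in pool $j(u)$, and fix weights $w_u>0$. There is a rank $k$ such that, for every orthogonal projector $C$ of rank $k$ and every $P=\operatorname{diag}(c_{j(u)}w_u)\succ0$,*

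$$
J(P)\ge\sqrt{\frac{2\log_2n}{9q}}\ \operatorname{tr}C^{1/2}.
$$

**Training dynamics.** The following example satisfies all the assumptions and shows that sorting need not slow down with width. For $W\in\mathbb R^{n\times n}$, let

$$
\ell=\tfrac12\big(\langle Z,WW^\top-I\rangle-\xi\big)^2.
$$

Here $Z$ is a bounded random symmetric matrix whose second moment is nondegenerate on symmetric matrices. The noise $\xi$ is independent, bounded and centered, with variance $\nu>0$. The right side of $W$ is symmetric, and $\Gamma=O(n)$.

Suppose the noise has one dominant direction. That is, $4\nu\,\mathbb EZ^2=\sigma_0I+\sigma bb^\top$ with $\|b\|=1$ and $\sigma\ge n^2(\sigma_0+n\epsilon^2)$. In hidden coordinates this direction is $x=W^\top b$.

**Proposition 4.2.** *Under the limiting flow (6) of the one-scalar rule, if $x_1^2\ge n^{-2}$ initially, then $x_1^2\ge1-1/n$ by time $\tau=18/n$.*

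The weights have typical size $n^{-1/2}$. In terms of the relative learning rate $\bar\eta=\eta\sqrt n$, this time corresponds to $18/\bar\eta^2$ steps at every width.

**Pooling the first moment.** Consider an optimizer

$$
(x_{t+1},m_{t+1},v_{t+1})=F_t\big(x_t,m_t,v_t,\nabla f(x_t)\big),\qquad F_{t+p}=F_t,
$$

with $x\in\mathbb R^d$, $m\in\mathbb R^k$, and $v$ of any finite dimension. We require the following.

1. It rests when the gradient and buffers vanish: $F_t(x,0,0,0)=(x,0,0)$.
2. Each $F_t$ is differentiable at the origin.
3. At the origin, the update of $v$ has zero derivative in $x$, $m$ and the gradient, as a second moment does.

With constant hyperparameters and no bias correction, this includes Adam with any fixed pooling of its first moment. It also includes residual corrections and momentum kept in cyclically changing subspaces.

Fix $\kappa=L/\mu>1$. We say that the optimizer has *rate* $\rho\in(0,1)$ if the following holds for every $f(x)=\frac12x^\top Hx$ with $\mu I\preceq H\preceq LI$. There is a constant $c_H$ such that, starting from empty buffers and any sufficiently small $x_0$, we have $\|x_t\|\le c_H\rho^t\|x_0\|$ at all multiples $t$ of $p$.

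**Theorem 4.3 (The first moment is incompressible).** *Suppose $k<d$.*

1. *If $p=1$, then $\rho\ge\big(\frac{\kappa-1}{\kappa+1}\big)^{24}$, however large the constants $c_H$ are.*
2. *For any $p$, if $c_H\le c$ for all $H$, then $1-\rho^p\le8c^2p^2/(\kappa-1)$.*

Both orders are attained with no buffer at all. Gradient descent has rate $\frac{\kappa-1}{\kappa+1}$, and Chebyshev step cycles give $1-\rho^p\asymp p^2/\kappa$ for $p\le\sqrt\kappa$, with $c=1$. At $k=d$ and $p=1$, heavy ball attains every rate above the classical optimum $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. The threshold is therefore exactly $d$.

## 5 Conclusion

The asymmetry observed by Ji et al. (2026) is extreme. In a rotation-symmetric network, polylogarithmically many second moments can match dense Kronecker factors, because training places the eigenbasis in the weights. For time-invariant optimizers, removing one first-moment entry already forfeits acceleration.

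**Limitations.** Theorem 3.1 concerns long training at a small learning rate, with $\beta_2$ close to one. It uses the Fisher identity and gives no general convergence time. Its comparison class shares one factor among all matrices attached to a space, whereas standard Shampoo keeps separate factors. Theorem 4.3 does not cover nondifferentiable compression, such as quantization or gradient-dependent subspace selection. We have not tested AdamOP experimentally.

## References

- Arjevani, Shalev-Shwartz, Shamir (2016). On lower and upper bounds in smooth and strongly convex optimization. *JMLR*.
- Ashkboos et al. (2024). SliceGPT. *ICLR*.
- Bao, Lucas, Sachdeva, Grosse (2020). Regularized linear autoencoders recover the principal components, eventually. *NeurIPS*.
- Birgé (1987). On the risk of histograms for estimating decreasing densities. *Ann. Statist.*
- Brockett (1991). Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. *Linear Algebra Appl.*
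- Duchi, Hazan, Singer (2011). Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*.
- Falconer (1983). Differentiation of the limit mapping in a dynamical system. *J. London Math. Soc.*
- Feinberg et al. (2023). Sketchy. *NeurIPS*.
- Garg, Gurvits, Oliveira, Wigderson (2016). A deterministic polynomial time algorithm for non-commutative rational identity testing. *FOCS*.
- Gupta, Koren, Singer (2018). Shampoo. *ICML*.
- Ji, Xu, An, Luo, Wu, Huang (2026). AdamPM: Memory-efficient LLM optimization via moment pooling. arXiv:2610.24598.
- Katzenberger (1991). Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.*
- Kingma, Ba (2015). Adam. *ICLR*.
- Lee et al. (2019). First-order methods almost always avoid strict saddle points. *Math. Program.*
- Li (2018). Preconditioned stochastic gradient descent. *IEEE TNNLS*.
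- Li, Wang, Arora (2022). What happens after SGD reaches zero loss? *ICLR*.
- Li, Wen, Lyu (2025). Adam reduces a unique form of sharpness. arXiv:2511.02773.
- Łojasiewicz (1984). Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna.
- Polyak (1964). Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*
- Sareen et al. (2026). The role of symmetry in optimizing overparameterized networks. arXiv:2604.25150.
- Sarlette (2014). Adding a single state memory optimally accelerates symmetric linear maps. arXiv:1412.0402.
- Shazeer, Stern (2018). Adafactor. *ICML*.
- Singh (2026). The loss does not see the basis, but Adam does. arXiv:2608.05136.
- Tannenbaum (1980). Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *Int. J. Control*.
- Ugrinovskii, Petersen, Shames (2023). A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. *Automatica*.
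- Vernimmen, Glineur, Goujaud, Taylor (2026). Limited-memory first-order methods. arXiv:2611.21611.
- Xie et al. (2025). Structured preconditioners in adaptive optimization. *ICML*.
- Zhang et al. (2025). Adam-mini. *ICLR*.
- Zhang, Wen, Li, Lyu (2026). Fine-grained analysis of Adam's implicit bias near the minimizer manifold. arXiv:2612.00236.

## A Lemmas and Proofs

### A.1 Setup and assumptions

The samples are i.i.d. Write $f=\mathbb E\ell$ and $H=\nabla^2f$, and let $V(\theta)$ be the vector of tile averages of the diagonal of $\Sigma(\theta)$.

1. *Regularity.* The functions $f$ and $\Sigma$ are real-analytic. On compact sets, $\nabla\ell(\cdot;\xi)$ is bounded and Lipschitz, uniformly in $\xi$.
2. *Minimizer manifold.* The set $\Gamma=\arg\min f$ is a nonempty analytic submanifold, and $\ker H=T\Gamma$ on $\Gamma$.
3. *Fisher identity.* On $\Gamma$, $\Sigma=\nu H$ for a constant $\nu>0$.
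4. *Confinement.* Either $\omega>0$ or $\Gamma$ is compact.

We use three classical facts about smooth flows.

- *Limit map* (Falconer, 1983). Suppose the linearization along a manifold of equilibria has only eigenvalues with negative real part in the transverse directions. Then the points converging to the manifold form an open set, on which the limit map is smooth.
- *Convergence* (Łojasiewicz, 1984). A precompact trajectory of an analytic Riemannian gradient flow converges to a critical point.
- *Center-stable manifold theorem.* An equilibrium with an unstable eigenvalue has a neighborhood such that all forward trajectories staying in it lie on a $C^1$ submanifold of positive codimension.

### A.2 The pooled preconditioner

**Lemma A.1.** *For either rule, $P(v)$ is unique, and $P$ and $N$ are analytic on $\{v_K>-\epsilon^2\text{ for all }K\}$. With $P=P(V(\theta))$,*

$$
N(V(\theta'))-N(V(\theta))\le\tfrac12\operatorname{tr}\big(P(\Sigma(\theta')-\Sigma(\theta))\big), \tag{5}
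$$

*with equality to first order at $\theta'=\theta$.*

*Proof.* Multiplying $A_e$ by a scalar and dividing the adjacent $c_W$ by it changes nothing, so we normalize $a_1=1$.

Expand $1/(a_j-a_{j-1})$ as a geometric series. The objective in (3) becomes a positive combination of exponentials of linear forms in $(\log c,\log a)$, so it is convex in these variables. Its first sum has a positive definite Hessian, since $\log P$ is an injective linear function of them.

On a sublevel set, $P$ and $P^{-1}$ are bounded and the gaps $a_j-a_{j-1}$ are bounded below. Hence there is a unique minimizer, and it is analytic by the implicit function theorem. The same argument applies when only $c$ varies.

Inserting the minimizer for $\theta$ into the problem for $\theta'$ gives (5). Both sides are smooth and agree at $\theta$, so their derivatives agree there. ∎

### A.3 Motion along the minimizers

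Give $\Gamma$ the metric $\langle y,y'\rangle_\theta=y^\top P(V(\theta))^{-1}y'$, and consider

$$
\dot\zeta=-\tfrac12\operatorname{grad}R(\zeta),\qquad R(\theta)=N(V(\theta))+\omega\|\theta\|^2. \tag{6}
$$

Since $N\ge0$, Assumption 4 makes the sublevel sets of $R$ on $\Gamma$ compact. The flow therefore exists for all positive times.

Let $\Phi(z,v)$ be the limit of $\dot z=-P(v)\nabla f(z)$ with $v$ held fixed. By Falconer's theorem, it is smooth on an open set containing all pairs $(z,v)$ with $z\in\Gamma$.

**Lemma A.2.** *Let $\theta_0\in\mathcal U$ and $\zeta(0)=\Phi(\theta_0,0)$. In the regime of Theorem 3.1, for each $\tau>0$ and $t=\lfloor\tau/\eta^2\rfloor$,*

$$
(\theta_t,v_t)\to\big(\zeta(\tau),V(\zeta(\tau))\big)\quad\text{in probability}.
$$

*Proof.* **Identities for $\Phi$.** We have $\partial_z\Phi\,P\nabla f=0$ throughout the domain, and $\Phi(z,v)=z$ on $\Gamma$. Thus, on $\Gamma$, we have $\partial_v\Phi=0$ and $\partial_z\Phi\,PH=0$, and $\partial_z\Phi$ is the $P^{-1}$-orthogonal projection onto $T\Gamma$.

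Differentiate $\partial_z\Phi\,P\nabla f=0$ twice in $z$ and contract with $P$. On $\Gamma$, with $P$ held fixed, this gives

$$
\partial_z^2\Phi[PHP]=-\tfrac12\,\partial_z\Phi\,P\,\nabla\operatorname{tr}(PH).
$$

By Assumption 3 and Lemma A.1, at $z\in\Gamma$ and $v=V(z)$ we obtain

$$
\tfrac12\partial_z^2\Phi[P\Sigma P]-\omega\,\partial_z\Phi\,Pz=-\tfrac12\operatorname{grad}R(z). \tag{7}
$$

**Removing momentum.** Put $\gamma=1-\beta_2$, $b=\beta_1/(1-\beta_1)$ and $z_t=\theta_t-\eta bP(v_t)m_t$. Unindexed quantities refer to time $t-1$. We write $\Delta$ for the increment in step $t$, and $\mathbb E_t$ for expectation given the past. While the iterates stay in a fixed compact set, $m$ and $v$ are bounded and $\Delta v=O(\gamma)$. Hence

$$
\Delta z=-\eta Pg_t+O(\eta\gamma),\qquad
\mathbb E_tg_t=\nabla f(z)+\eta bH(z)Pm+\eta\omega z+O(\eta^2). \tag{8}
$$

For fixed $T$, the state $v$ is $O(\gamma/\eta)=o(1)$ during the first $T/\eta$ steps. By the inequalities of Doob and Grönwall, $z_t$ follows $\dot z=-P(0)\nabla f$ during that period. Letting $T\to\infty$ slowly enough, we reach a time $o(\eta^{-2})$ at which $z\to\zeta(0)$ in probability. We restart the clock there, discarding an event of vanishing probability.

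Let $r_t=\operatorname{dist}(z_t,\Gamma)$. Stop the process when $r_t$ exceeds a small constant, or when $z_t$ is far from the compact curve $\zeta([0,\tau])$. All sums below run over at most $\tau/\eta^2$ steps before stopping, and constants are independent of $\eta$.

**Distance to $\Gamma$.** Before stopping, $F=f(z)-\min f$ satisfies $F\asymp r^2\asymp\|\nabla f(z)\|^2$. By (8),

$$
\Delta F=O(\eta r+\eta^2),\qquad \mathbb E_t\Delta F\le-c\eta r^2+C\eta^2.
$$

Summing gives

$$
\mathbb E\sum r_t^2=O(1/\eta). \tag{9}
$$

Also $\mathbb E_t\Delta(F^2)\le C(\eta^2r^2+\eta^4)$, whose expected sum is $O(\eta)$. Optional stopping shows that $\max_tr_t\to0$ in probability.

**The projected step.** Let $y_t=\Phi(z_t,v_t)$ and $w_t=v_t-V(y_t)$. Since $\gamma\ll\eta$, Taylor's formula gives

$$
\Delta y=-\eta\,\partial_z\Phi\,Pg_t+\tfrac{\eta^2}2\partial_z^2\Phi[Pg_t,Pg_t]+\partial_v\Phi\,\Delta v+o(\eta^2).
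$$

At each point of $\Gamma$, sample gradients lie in the range of $H$ almost surely, by Assumption 3. It follows that $\partial_z\Phi\,Pg_t=O(r+\eta)$. Moreover,

$$
\partial_v\Phi=O(r),\qquad \partial_z\Phi\,PH=O(r),\qquad \mathbb E_t\Delta v=\gamma\big(-w+O(r+\eta)\big).
$$

Together with (7) and (8), these give $\Delta y=O(\eta r+\eta^2)$ and

$$
\mathbb E_t\Delta y=-\tfrac{\eta^2}2\operatorname{grad}R(y)+O\big((\eta^2+\gamma r)(r+\|w\|)\big)+o(\eta^2). \tag{10}
$$

**Tracking the second moment.** The same estimates give $\mathbb E_tw_t=(1-\gamma)w+O(\gamma r+\eta^2)$ and $\Delta w=O(\gamma+\eta r)$. Therefore

$$
\mathbb E_t\|w_t\|^2\le(1-\gamma)\|w\|^2+C\big(\gamma r^2+\eta^4/\gamma+\gamma^2\big).
$$

By (9), the last terms have expected sum $O(\gamma/\eta+\eta^2/\gamma)=o(1)$. Thus $\mathbb E\sum\|w_t\|^2=O(1/\gamma)$. Also, on the event of not stopping, $w_t\to0$ in probability at the final time.

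By Cauchy–Schwarz, the errors in (10) have expected sum

$$
O\big(\sqrt\eta+\eta/\sqrt\gamma+\sqrt{\gamma/\eta}\big)+o(1)=o(1).
$$

The martingale part of $y_t$ has variance $O(\eta)$, again by (9). The inequalities of Doob and Grönwall now give $\max_t\|y_t-\zeta(t\eta^2)\|\to0$ in probability. Since $\|z_t-y_t\|=O(r_t)$, stopping has vanishing probability, and the lemma follows. ∎

Call a critical point of $R$ on $\Gamma$ *stable* if its Hessian is positive semidefinite.

**Lemma A.3.** *For almost every $\theta_0\in\mathcal U$, the flow (6) from $\Phi(\theta_0,0)$ converges to a stable point.*

*Proof.* Convergence follows from Łojasiewicz's theorem. For stability we argue as in Lee et al. (2019). Cover the critical points that are not stable by countably many neighborhoods from the center-stable manifold theorem. A trajectory converging to such a point lies, at some integer time, on one of countably many null submanifolds. Flow maps are local diffeomorphisms, so the corresponding starting points form a null subset of $\Gamma$.

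The map $\Phi(\cdot,0)$ is a submersion near $\Gamma$. By invariance under its defining flow, it is a submersion on all of $\mathcal U$. It therefore pulls null sets back to null sets. ∎

### A.4 Stable points are sorted

Fix a stable point $\theta$. Let $P=P(V(\theta))$, and let $\widetilde\Sigma_W$ be the diagonal block of $\widetilde\Sigma$ belonging to $W$.

For $e\sim W$, define $C_{W,e}\succ0$ so that $\operatorname{tr}(AC_{W,e})$ is the value of $\operatorname{tr}(P_W\widetilde\Sigma_W)$ when $A_e$ is replaced by a symmetric matrix $A$. For a right side, with $G_W$ the gradient of the block, this is

$$
C_{W,e}=c_W\big(\mathbb E[G_W^\top A_{l(W)}G_W]+\epsilon^2\operatorname{tr}(A_{l(W)})I\big).
$$

Put $C_e=\sum_{W\sim e}C_{W,e}$.

**Lemma A.4.** *Each $C_e$ is block diagonal with respect to the pools of $e$. Every eigenvalue in an earlier pool is at least every eigenvalue in a later pool.*

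*Proof.* Rotating $e$ by $Q$ preserves $\Gamma$ and $\|\theta\|$, and rotates every sample gradient in the same way. By (5), it changes $R$ by at most

$$
\tfrac12\big[\operatorname{tr}(A_eQC_eQ^\top)-\operatorname{tr}(A_eC_e)\big].
$$

Take unit vectors $x$ and $y$ supported in pools $i<j$, and rotate their plane by an angle $t$. With a suitable orientation, the bracket equals

$$
(a_i-a_j)\big[\sin(2t)\,x^\top C_ey+\sin^2(t)\,(y^\top C_ey-x^\top C_ex)\big].
$$

Stability requires this to be at least $-o(t^2)$. Since $a_i<a_j$, we get $x^\top C_ey=0$ and $x^\top C_ex\ge y^\top C_ey$. ∎

### A.5 A joint optimality bound

By Lemma A.4, the matrices $A_e$ and $C_e$ have a common orthonormal eigenbasis. Their eigenvalues are $a_{j(u)}$ and $\lambda_1\ge\dots\ge\lambda_{n_e}$. Define

$$
\pi_u=\frac{a_{j(u)}\lambda_u}{\operatorname{tr}(A_eC_e)},\qquad
D_e=\sum_u\pi_u\log\big(\pi_u\,a_{j(u)}\,\Omega_e\big).
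$$

This is the relative entropy of $\pi$ with respect to the weights $1/(a_{j(u)}\Omega_e)$. These weights sum to at most one, so $D_e\ge0$. The next lemma shows that these separate quantities control the gain from changing all factors at once.

**Lemma A.5.** *For every $P'\in\mathcal P$,*

$$
J(P)\le\exp\big(\max_eD_e\big)\,J(P').
$$

*The exponent can be halved if no block has two symmetric sides.*

*Proof.* Optimality of $c_W$ in (3) gives

$$
J_W:=\operatorname{tr}(P_W\widetilde\Sigma_W)=\frac{\Omega_{l(W)}\Omega_{r(W)}}{c_W}\ge\operatorname{tr}P_W^{-1}. \tag{11}
$$

Put $\widehat J=\sum_WJ_W$ and $J_e=\sum_{W\sim e}J_W=\operatorname{tr}(A_eC_e)$. Then $J(P)\le\widehat J$.

Write the factors of $P'$ as $A'_e=A_e^{1/2}\exp(X_e)A_e^{1/2}$ with $X_e$ symmetric, taking $X=0$ on free sides. Then

$$
P'_W=\frac{c'_W}{c_W}\,P_W^{1/2}\exp\big(X_{l(W)}\otimes I+I\otimes X_{r(W)}\big)P_W^{1/2}.
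$$

For $\varrho\succeq0$ of trace one and symmetric $Y$, Jensen's inequality in an eigenbasis of $Y$ gives $\log\operatorname{tr}(\varrho\exp Y)\ge\operatorname{tr}(\varrho Y)$. Applying this to $\varrho=P_W^{1/2}\widetilde\Sigma_WP_W^{1/2}/J_W$ yields

$$
\log\frac{\operatorname{tr}(P'_W\widetilde\Sigma_W)}{J_W}\ge\log\frac{c'_W}{c_W}+\sum_{e\sim W}\frac{\operatorname{tr}(X_eA_e^{1/2}C_{W,e}A_e^{1/2})}{J_W}.
$$

The other term of $J$ factors exactly:

$$
\log\frac{\operatorname{tr}\big((P'_W)^{-1}\big)}{J_W}=-\log\frac{c'_W}{c_W}+\sum_{e\sim W}\log\frac{\operatorname{tr}(A_e^{-1}\exp(-X_e))}{\Omega_e}.
$$

Average these two relations over all blocks, with weight $J_W/(2\widehat J)$ on each. Concavity of the logarithm gives

$$
\log\frac{J(P')}{\widehat J}\ge\sum_e\frac{J_e}{2\widehat J}\left[\sum_u\pi_u(X_e)_{uu}+\log\sum_u\frac{(\exp(-X_e))_{uu}}{a_{j(u)}\Omega_e}\right],
$$

where entries are taken in the common eigenbasis.

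Now $(\exp(-X_e))_{uu}\ge\exp(-(X_e)_{uu})$. A further application of Jensen's inequality, with weights $\pi_u$, bounds the logarithm in the bracket below by $-\sum_u\pi_u(X_e)_{uu}-D_e$. Each bracket is therefore at least $-D_e$.

Finally, $\sum_eJ_e\le2\widehat J$ in general, and $\sum_eJ_e\le\widehat J$ in the one-sided case. ∎

### A.6 Proof of Theorem 3.1

Take $\theta_\infty$ from Lemma A.3 and set $P_\infty=P(V(\theta_\infty))$. Lemma A.2 gives the convergence statement. By Lemma A.5, it remains to prove $D_e\le8\delta$. We fix $e$ and drop it from the notation.

With all other variables fixed, the multipliers minimize $\operatorname{tr}(AC)+\chi\Omega(a)$ for some $\chi>0$. Dividing $C$ by $\chi$ does not change $D$, so we take $\chi=1$. Let $\bar\lambda_j$ be the mean eigenvalue in pool $j$. Then $a$ minimizes $\sum_js_ja_j\bar\lambda_j+\Omega(a)$.

Optimality under scaling gives $\sum_js_ja_j\bar\lambda_j=\Omega$. With $x_u=\sqrt{\lambda_u}$, Cauchy–Schwarz then gives

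$$
\Omega^2\ge\operatorname{tr}(AC)\operatorname{tr}A^{-1}\ge\Big(\sum_ux_u\Big)^2. \tag{12}
$$

**Effect of the barrier.** Put $r_j=a_j^2\bar\lambda_j$ and $\Delta_j=1-a_{j-1}/a_j$. Differentiating in $a_j$ gives

$$
s_j\bar\lambda_j=\frac{s_j}{a_j^2}+\frac{\alpha s_j}{(a_j-a_{j-1})^2}-\frac{\alpha s_{j+1}}{(a_{j+1}-a_j)^2},
$$

where the last term is absent for $j=q$. Hence $r_j\le1+\alpha/\Delta_j^2$.

If $\Delta_j\ge\delta/q$, as holds for $j=1$, then $r_j\le1+\delta$. Otherwise, $\bar\lambda_j\le\bar\lambda_{j-1}$ gives $r_j\le r_{j-1}(1-\delta/q)^{-2}$. Thus, for every $j$,

$$
r_j\le(1+\delta)(1-\delta/q)^{-2q}\le(1+\delta)(1-\delta)^{-2}\le e^{4\delta}. \tag{13}
$$

**Effect of pooling.** Let $x_j^+$ and $x_j^-$ be the largest and smallest $x_u$ in pool $j$, and set $x_{n+1}=0$. Every index $u$ in a pool with more than one element satisfies $s_j\le\delta u$. Therefore

$$
\sum_js_j(x_j^+-x_j^-)\le\delta\sum_uu(x_u-x_{u+1})=\delta\sum_ux_u. \tag{14}
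$$

For $u$ in pool $j$, we have $\pi_ua_j\Omega=r_j\lambda_u/\bar\lambda_j$, and

$$
\log\frac{\lambda_u}{\bar\lambda_j}\le2\log\frac{x_j^+}{\sqrt{\bar\lambda_j}}\le\frac{2(x_j^+-x_j^-)}{\sqrt{\bar\lambda_j}}.
$$

The $\pi$-mass of pool $j$ is $s_ja_j\bar\lambda_j/\Omega$. Using (12)–(14), we conclude that

$$
D\le4\delta+\frac2\Omega\sum_js_j\sqrt{r_j}\,(x_j^+-x_j^-)\le4\delta+2e^{2\delta}\delta\le8\delta.\qquad∎
$$

### A.7 Proof of Corollary 3.2

Lemmas A.1–A.5 apply to the one-scalar rule. Since the eigenvalues are sorted, $\sum_ww\lambda_w\ge u^2\lambda_u/2$ for every $u$. Hence $u\pi_u\le2$, which gives $D_e\le\log(2h_{n_e})$. Lemma A.5 yields both bounds. ∎

### A.8 Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* Order the weights in pool $j$ as $w_{j,1}\le w_{j,2}\le\cdots$, and rescale them so that $\sum_i1/w_{j,i}=1$. Optimizing the scalars gives

$$
\inf_cJ=\sum_j\Big(\sum_{u:\,j(u)=j}w_uC_{uu}\Big)^{1/2}.
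$$

The diagonal of a rank-$k$ projector lies in $\{y\in[0,1]^n:\sum_uy_u=k\}$. A concave function on this polytope is minimized at a zero-one vector. So if some rank-$k$ projector has $\inf_cJ\le\Lambda k$, there are integers $k_j\ge0$ with sum $k$ such that

$$
\sum_j\phi_j\le\Lambda k,\qquad \phi_j^2=\sum_{i\le k_j}w_{j,i}.
$$

Let $\mu_j(k)=k^{-1}\sum_{i\le k}i/w_{j,i}$, summing over the indices present in the pool. By Cauchy–Schwarz,

$$
\tfrac23k_j^{3/2}\le\sum_{i\le k_j}\sqrt i\le\phi_j\sqrt{k\mu_j(k)}.
$$

Raise this to the power $2/3$, sum over $j$, and apply Hölder's inequality. The result is

$$
1\le\tfrac94\Lambda^2\sum_j\mu_j(k).
$$

Suppose this holds for every power of two $k\le n$. There are more than $\log_2n$ such values, and the sum of $\mu_j(k)$ over them is at most $2$. Hence $\log_2n<\frac92q\Lambda^2$, which is impossible for $\Lambda^2=2\log_2n/(9q)$. ∎

*Proof of Proposition 4.2.* On $\Gamma$, the gradient is $G=-2\xi ZW$, so $\mathbb E[G^\top G]=\sigma_0I+\sigma xx^\top$. Column $u$ has preconditioner $p_u=cu$, where

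$$
c^2=\frac{nh_n}{\sigma\sum_uux_u^2+(\sigma_0+n\epsilon^2)\,n(n+1)/2}\ge\frac{nh_n}{2\sigma\sum_uux_u^2}.
$$

A tangent vector $WX$, with $X$ skew, has squared length $\sum_{u<w}X_{uw}^2(1/p_u+1/p_w)$. Along it, $\dot x=X^\top x$ and

$$
\dot R=\sigma\sum_{u<w}X_{uw}(p_w-p_u)x_ux_w.
$$

The flow (6) therefore satisfies

$$
\frac{d}{d\tau}x_1^2=\sigma c^2x_1^2\sum_{w\ge2}\frac{w(w-1)}{w+1}x_w^2\ \ge\ \frac{nh_n}6\,x_1^2\,\frac{\sum_{w\ge2}wx_w^2}{\sum_wwx_w^2}\ \ge\ \frac{nh_n}6\,x_1^2(1-x_1^2).
$$

So $\log\frac{x_1^2}{1-x_1^2}$ grows at rate at least $nh_n/6$. It needs to increase by at most $3\log n\le3h_n$. ∎

### A.9 Proof of Theorem 4.3

We first prove a matrix version of Koebe's derivative bound.

**Lemma A.6.** *Let $Z(w)$ be an analytic $d\times d$ matrix function on $|w|<r$. Suppose that $Z(w_0)=0$ at a real point $w_0$ and that $Z'(w_0)$ is real. Suppose also that $I+hZ(w)\Pi$ is invertible for all $w$, all $h\in[0,1]$, and all real orthogonal projectors $\Pi$. Then*

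$$
\|Z'(w_0)\|\le\frac{c_0\,r}{r^2-w_0^2},\qquad c_0=4(1+\sqrt2).
$$

*Proof.* A real Möbius change of variable reduces to $r=1$ and $w_0=0$. Let $Y$ be the compression of $Z$ to a real line or plane. By hypothesis, its eigenvalues avoid $(-\infty,-1]$. The map

$$
\varphi(\lambda)=\frac{\sqrt{1+\lambda}-1}{\sqrt{1+\lambda}+1}
$$

sends the complement of this ray into the unit disc, with $\varphi(0)=0$ and $\varphi'(0)=1/4$.

Apply Cauchy's estimate to the coefficient of $w^i$ in $\operatorname{tr}(\varphi(Y(w))^i)$. This gives $|\operatorname{tr}((Y'(0)/4)^i)|\le2$ for all $i$, so $Y'(0)$ has spectral radius at most $4$. The case $d=1$ follows.

For $d\ge2$, take a plane containing a leading pair of singular vectors of $Z'(0)$. The compression to this plane has norm $\|Z'(0)\|$. Write it as $aQ+bS$, where $Q$ is a rotation, $S$ is a reflection, and $a,b\ge0$. The bound for lines gives $b\le4$. The bound for planes gives $a^2-b^2=\det(aQ+bS)\le16$. Hence the norm is at most $a+b\le c_0$. ∎

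*Proof of Theorem 4.3.* Differentiate the iterates with respect to $x_0$ at zero. The derivative of $v_t$ vanishes for all $t$. The pair $(x,m)$ evolves by the matrices $U_t+B_tHE^\top$, where $E=\binom{I_d}{0}$. The rest condition gives $U_tE=E$.

Let $X_t(H)=\partial x_t/\partial x_0$. The rate assumption gives $\|X_t(H)\|\le c_H\rho^t$ at multiples of $p$.

Take $H=\mu I$, and let $M$ be the product of these matrices over one period. Since $k<d$, there is a vector $b\ne0$ for which $MEb$ has zero buffer component. Thus $MEb=EX_pb$, and $X_{(i+1)p}b=X_{ip}X_pb$ for all $i\ge0$. With $S=\sum_{i\ge0}X_{ip}$, summing gives $b=S(I-X_p)b$. Therefore

$$
1\le\|S\|\,\|I-X_p(\mu I)\|. \tag{15}
$$

**Part 1.** Let $M_H=U+BHE^\top$, and define

$$
\Psi_H(w)=-wE^\top(I-wM_H)^{-1}B,\qquad S_H(w)=\sum_{t\ge0}w^tX_t(H).
$$

From $(M_H-I)E=BH$, we obtain

$$
\Psi_H(w)H=I-(1-w)S_H(w).
$$

Hence $\Psi_H$ extends analytically to $|w|<1/\rho$.

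Write $\Psi=\Psi_{\mu I}$ and $H=\mu I+h\Pi$, where $0\le h\le L-\mu$. The resolvent identity gives

$$
(I+h\Psi\Pi)(I-h\Psi_H\Pi)=I
$$

near zero, and therefore throughout the disc. So $I+h\Psi\Pi$ is invertible there.

Apply Lemma A.6 to $Z=(L-\mu)\Psi$ at $w_0=0$. Since $\mu\Psi'(0)=I-X_1(\mu I)$,

$$
\|I-X_1(\mu I)\|\le\frac{c_0\rho}{\kappa-1}.
$$

Next, observe that

$$
I+h\Psi\Pi=\Big(I+\frac h{\mu+h}(\mu\Psi-I)\Pi\Big)\Big(I+\frac h\mu\Pi\Big),
$$

and that $h/(\mu+h)$ ranges over $[0,1-1/\kappa]$. The lemma therefore also applies at $w_0=1$ to

$$
Z=(1-1/\kappa)(\mu\Psi-I)=(1-1/\kappa)(w-1)S_{\mu I}(w).
$$

It gives

$$
\|S\|\le\frac{c_0\rho}{1-\rho^2}\cdot\frac\kappa{\kappa-1}.
$$

Insert both bounds into (15). Since $c_0^2<96$, Bernoulli's inequality yields

$$
\rho^{-2}\le1+24\cdot\frac{4\kappa}{(\kappa-1)^2}\le\Big(\frac{\kappa+1}{\kappa-1}\Big)^{48}.
$$

**Part 2.** Taking $t=0$ shows that $c\ge1$, so we may assume $p^2\le\kappa-1$. For unit vectors $u$ and $u'$, the polynomial $h\mapsto u^\top X_p(hI)u'$ has degree at most $p$ and is bounded by $c$ on $[\mu,L]$. Markov's polynomial inequality bounds its derivative there by $2cp^2/(L-\mu)$.

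By Chebyshev's extremal inequality, this derivative bound grows on $[0,\mu]$ by a factor of at most

$$
T_p\Big(\frac{\kappa+1}{\kappa-1}\Big)\le\cosh\frac{2p}{\sqrt{\kappa-1}}<4,
$$

where $T_p$ is the Chebyshev polynomial. Since $X_p(0)=I$, we get $\|I-X_p(\mu I)\|\le8cp^2/(\kappa-1)$. Finally $\|S\|\le c/(1-\rho^p)$, and (15) completes the proof. ∎
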